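# A Single Gradient Flow Is Enough for the Universality of Neural Ordinary Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Invertible networks built from neural ordinary differential equations (NODEs) are known to approximate diffeomorphisms uniformly on compact sets. The theorem of Teshima et al. obtains this from an unspecified number of autonomous blocks followed by an affine map, assuming that the vector fields can approximate every Lipschitz field. We show that *one* block suffices, and that its vector field need only approximate *gradients*. The potential can even be fixed in advance: in each dimension there is one smooth function whose gradient flow, viewed in a uniformly moving frame, comes arbitrarily close to every orientation-preserving diffeomorphism. The proof uses a finely corrugated potential to confine the trajectories to prescribed curves. We also determine exactly which similarity-invariant linear classes of vector fields make one block universal and, in dimensions other than four, which maps with compact fibers can be approximated.

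## 1 Introduction

A NODE block [1] sends an input to the time-one value of the solution of an ordinary differential equation. Teshima, Tojo, Ikeda, Ishikawa and Oono [2] proved that compositions of autonomous blocks, followed by an affine map, are sup-universal for a large class of $C^2$-diffeomorphisms. They asked how many blocks are needed and whether the target class can be enlarged.

Later work added approximation of derivatives [3] and bounded the number of blocks by a constant depending on the dimension [4]. A single autonomous flow with no output map is known not to be universal [4, 5]. The positive results in [2, 3, 4] all use vector fields that can approximate arbitrary ones. This excludes models whose velocity is the gradient of a scalar potential, such as potential-based generative flows [6] and layers with tied weights [7, 8].

We prove that the model of [2] is universal with one block and with gradient fields alone. Thus one time-independent scalar function can replace a sequence of vector fields, without any increase in the state dimension. We then show that a single potential serves all targets, so that only a stopping time and an orientation remain to be chosen. Combined with classical results in topology, this answers both questions of [2].

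## 2 Preliminaries and goal

This section fixes the models and the notion of approximation.

### 2.1 Neural ordinary differential equations

Fix $d\in\mathbb N=\{1,2,\dots\}$. Let $\mathrm{Lip}$ be the space of globally Lipschitz vector fields on $\mathbb R^d$, and let $\mathrm{Aff}$ be the group of invertible affine maps. For a locally Lipschitz field $v$, let $\Phi_v^t(x)$ be the value at time $t$ of the solution of
$$\dot z=v(z),\qquad z(0)=x .$$
The field is *complete* if all solutions exist for all real times. Every element of $\mathrm{Lip}$ is complete.

**Definition 1 (Deep and one-block models).** For $\mathcal H\subset\mathrm{Lip}$, put
$$\begin{aligned}
\mathrm{INN}_{\mathcal H}&=\{W\circ\Phi^1_{v_k}\circ\cdots\circ\Phi^1_{v_1} : k\in\mathbb N,\ v_1,\dots,v_k\in\mathcal H,\ W\in\mathrm{Aff}\},\\
\mathrm{INN}^1_{\mathcal H}&=\{W\circ\Phi^1_v : v\in\mathcal H,\ W\in\mathrm{Aff}\}.
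\end{aligned}$$

The first set is the model of [2]. We also write
$$\mathcal G=\{\nabla u:u\in C_c^\infty(\mathbb R^d)\},\qquad \tau_t(x)=x+te_1,\qquad J(x)=(-x_1,x_2,\dots,x_d).$$

### 2.2 Goal: universality with one block

Let $\|f\|_K=\sup_{x\in K}\|f(x)\|$, where $\|\cdot\|$ is the Euclidean norm.

**Definition 2 (sup-universality [2]).** A set $\mathcal M$ of maps *approximates* $f:U\to\mathbb R^d$ if $\inf_{g\in\mathcal M}\|f-g\|_K=0$ for every compact $K\subset U$. It is *sup-universal* for a class of maps if it approximates each member of that class.

**Our goal.** Theorem 1 of [2] states that if $\mathcal H$ is sup-universal for $\mathrm{Lip}$, then $\mathrm{INN}_{\mathcal H}$ is sup-universal for the class $\mathcal D^2$ defined below. We aim to weaken the hypothesis, shrink the model and enlarge the target class, all at once.

## 3 Main results

We begin with the targets. A nonempty compact set $C\subset\mathbb R^d$ is *cellular* if each neighborhood of $C$ contains a topological closed $d$-ball with $C$ in its interior.

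**Definition 3 (Target classes).** For $0\le r\le\infty$, let $\mathcal D^r$ consist of the $C^r$-diffeomorphisms $f:U\to f(U)$ between open subsets of $\mathbb R^d$ such that $U$ is $C^r$-diffeomorphic to $\mathbb R^d$. For $r=0$ this refers to homeomorphisms.

Let $\mathcal C$ consist of the proper continuous surjections $f:U\to U'$ between open subsets of $\mathbb R^d$ such that $U$ is homeomorphic to $\mathbb R^d$ and all fibers are cellular. Put
$$\mathcal T=\mathcal C\quad\text{if } d\ne4,\qquad\qquad \mathcal T=\mathcal D^1\quad\text{if } d=4 .$$

We have $\mathcal D^2\subset\mathcal D^1\subset\mathcal D^0\subset\mathcal C$. The class $\mathcal C$ contains non-injective maps, for example soft thresholding.

**Theorem 1 (Universality of one gradient block).** *If $\mathcal H\subset\mathrm{Lip}$ is sup-universal for $\mathcal G$, then $\mathrm{INN}^1_{\mathcal H}$ is sup-universal for $\mathcal T$.*

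We deduce this from a statement in which the potential depends on neither the target, the compact set, nor the accuracy.

**Theorem 2 (One potential for all targets).** *There is $V\in C^\infty(\mathbb R^d)$, with no critical points and with complete gradient, such that*
$$\{J^i\circ\tau_{-n}\circ\Phi^n_{\nabla V} : n\in\mathbb N,\ i\in\{0,1\}\}$$
*is sup-universal for $\mathcal T$.*

The next theorem shows how far the hypothesis, the targets and the norm can be pushed. Call $\mathcal H$ *isotropic* if it is a linear subspace of $\mathrm{Lip}$ that contains, along with any $v$, all fields
$$x\mapsto O^\top v(\lambda Ox+b),\qquad O\in \mathrm O(d),\ \lambda>0,\ b\in\mathbb R^d .$$

**Theorem 3 (Sharpness).**

**(a)** *For isotropic $\mathcal H$, the following are equivalent:*

1. *some $v\in\mathcal H$ has a divergence that is not almost everywhere constant;*
2. *$\mathcal H$ is sup-universal for $\mathcal G$;*
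3. *$\mathrm{INN}^1_{\mathcal H}$ is sup-universal for $\mathcal T$;*
4. *$\mathrm{INN}_{\mathcal H}$ is sup-universal for $\mathcal D^\infty$.*

**(b)** *Let $U\subset\mathbb R^d$ be open and homeomorphic to $\mathbb R^d$. If $\mathrm{INN}_{\mathrm{Lip}}$ approximates a map $f:U\to\mathbb R^d$ with compact fibers, then $f\in\mathcal C$. For $d=4$, some element of $\mathcal D^0$ is not approximated by $\mathrm{INN}_{\mathrm{Lip}}$.*

**(c)** *For $d\ge3$, there are $k\in\mathbb N$, $\varepsilon>0$ and a smooth diffeomorphism $f$ of $\mathbb R^d$ such that*
$$\max_{1\le|\alpha|\le k}\big\|\partial^\alpha(f-W\circ\Phi^1_{\nabla V})(0)\big\|\ge\varepsilon$$
*for every $W\in\mathrm{Aff}$ and every $V\in C^\infty(\mathbb R^d)$ with complete gradient.*

As an example, let $\sigma:\mathbb R\to\mathbb R$ be Lipschitz and not affine, such as ReLU or $\tanh$. The shallow networks with tied weights,
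$$v(x)=\sum_{j=1}^N c_j\,w_j\,\sigma(w_j\cdot x+b_j),\qquad N\in\mathbb N,\quad c_j,b_j\in\mathbb R,\quad w_j\in\mathbb R^d,$$
form an isotropic class satisfying condition 1. Hence one such block and an affine map are universal. These fields have zero circulation along closed curves. For $d\ge2$ they therefore cannot approximate all of $\mathrm{Lip}$, and the theorem of [2] does not apply to them.

**Proof outline.** It suffices to treat a compactly supported smooth diffeomorphism $h$ (Lemma 1). We place a copy of $h$ far along the first axis and use it to bend the trajectories of the constant field $e_1$. The bent flow realizes $h$ up to a translation, but in general it is not a gradient flow.

We next choose a potential with the correct slope along the bent trajectories. Its gradient also has an unwanted transverse component. To neutralize it, we add a corrugation of wavelength $O(\delta)$ and height $O(\delta)$ in the transverse variables. The corrugation confines *every* trajectory, including those starting near its unstable points, to a tube of width $O(\delta)$ (Lemma 2). An integration by parts then controls the timing.

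The whole construction is a compactly supported perturbation of the potential $x_1$ that creates no critical point (Lemma 3). Trajectories therefore pass through it, and infinitely many such perturbations can be placed in series. Appendix A proves Theorems 1 and 2, and Appendix B proves Theorem 3.

## 4 Related work and Discussion

Here we compare the results with earlier ones and record the origin of the ideas used.

**Number of blocks.** Rouhvarzi and Kratsios [4] bound the number of autonomous blocks by a constant depending on $d$, for compactly supported targets and general vector fields. They also show that single flows are nowhere dense on the cube for $d\ge2$. Liu, Lü and Zuazua [5] prove that one flow interpolates finite data for $d\ge2$, but cannot exchange and compress two disjoint balls. So for $d\ge2$ the output map cannot be removed from Theorem 1. For orientation-preserving diffeomorphisms, our proof uses only a translation as the output map.

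**Restricted vector fields.** Celledoni et al. [8] obtain universality by alternating many gradient and sphere-preserving flows. Abdelgalil and Georgiou [9] use compositions of gradient flows in their study of the group generated by optimal transport maps. Cai [10] finds finitely many fixed flow maps whose arbitrary compositions are universal. These constructions switch between vector fields, whereas Theorem 2 follows one field without switching. In exchange, our potential is defined by an infinite construction, and we give no bound on the stopping time.

**Approximation of derivatives.** Ishikawa et al. [3] prove Sobolev universality of the deep model. By Theorem 3(c), one gradient block cannot approximate derivatives of all orders when $d\ge3$. This limitation comes from the gradient constraint. Without it, Step 1 of Lemma 3 and Fact 1 represent every element of $\mathcal D^\infty$ *exactly* on any compact set by one smooth block and an affine map.

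**Larger target classes.** The class $\mathcal D^1$ already appears in [3], where it is also noted that homeomorphisms cannot always be included. Compactly supported homeomorphisms in dimension $d\ge5$ are treated in [4]. Our passage to $\mathcal C$ is an application of the classical theorems in Fact 2. The proof of Theorem 3(b) likewise uses familiar arguments on cellular sets [11] and the existence of an exotic $\mathbb R^4$ inside the standard one [12].

**Origin of the techniques.** Displacing a support by a flow is a standard device for diffeomorphism groups; Brandenbursky and Kędra [13] use it to bound the number of autonomous Hamiltonian factors. Pinning by an oscillating potential is known from the theory of wiggly energies [14, 15]. Placing all targets one after another along a line goes back to Birkhoff's universal entire function [16]. The new step is Lemma 3, which uses pinning to realize an arbitrary diffeomorphism uniformly by a gradient flow without critical points.

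## 5 Conclusion

One autonomous gradient flow and an affine map approximate all the diffeomorphisms covered by the universality theorem for deep NODEs, and the potential can be chosen once and for all. The hypothesis of Theorem 1 is necessary among isotropic classes. For $d\ne4$, its target class is the largest possible among maps with compact fibers on domains homeomorphic to $\mathbb R^d$. For a fixed smooth target, our construction attains error $O(\delta)$ with a field of Lipschitz constant $O(1/\delta)$. We do not know whether this trade-off is optimal, or whether one gradient block can approximate first derivatives.

# Appendices

The following table collects the notation used in the proofs.

| Notation | Meaning |
|---|---|
| $\Phi_v^t$ | Flow of the field $v$ at time $t$ |
| $\tau_t$, $J$ | Translation by $te_1$; reflection of the first coordinate |
| $\mathcal G$ | Gradients of compactly supported smooth functions |
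| $\mathcal D^r$, $\mathcal C$, $\mathcal T$ | Target classes of Definition 3 |
| $\mathrm{Diff}_c^\infty$ | Smooth diffeomorphisms of $\mathbb R^d$ equal to the identity off a compact set |
| $\lVert\cdot\rVert_K$ | Supremum norm on $K$ |

## A Proofs of Theorems 1 and 2

Section A.1 contains the cited results and three lemmas. Section A.2 assembles them.

### A.1 Lemmas and known facts

**Fact 1 (Disc theorem; [17], [18, Chapter 8, Theorem 3.1]).** *Let $e,e'$ be smooth embeddings of a closed $d$-ball into a connected oriented smooth $d$-manifold without boundary. If both preserve or both reverse orientation, then $e'=h\circ e$ for a compactly supported diffeomorphism $h$ of the manifold.*

In particular, an orientation-preserving $f\in\mathcal D^\infty$ agrees with an element of $\mathrm{Diff}_c^\infty$ on any given compact subset of its domain $U$. To see this, take a diffeomorphism $\phi:\mathbb R^d\to U$ and apply Fact 1 in $\mathbb R^d$ to the restrictions of $\phi$ and $f\circ\phi$ to a large ball.

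**Fact 2 (Smoothing and cellular approximation).** *All limits below are locally uniform.*

1. *A $C^1$-diffeomorphism between open subsets of $\mathbb R^d$ is a limit of smooth diffeomorphisms between the same sets* [18, Chapter 2, Theorem 2.7].
2. *For $d\ne4$, an open subset of $\mathbb R^d$ homeomorphic to $\mathbb R^d$ is smoothly diffeomorphic to $\mathbb R^d$* [19, 20].
3. *For $d\ne4$, every homeomorphism of $\mathbb R^d$ is a limit of smooth diffeomorphisms of $\mathbb R^d$.* See [19] for $d\le3$. For $d\ge5$, this is the theorem of Connell and Bing together with the stable homeomorphism theorem [21, 22]; see also [23].
4. *For $d\ne4$, a proper continuous surjection with cellular fibers between open subsets of $\mathbb R^d$ is a limit of homeomorphisms between them* [24, 25].

Parts 2–4 are needed only for targets outside $\mathcal D^1$.

**Fact 3 (Continuity of the flow; [2, proof of Lemma 2]).** *If $v_j,v\in\mathrm{Lip}$ and $v_j\to v$ locally uniformly, then $\Phi^1_{v_j}\to\Phi^1_v$ locally uniformly.*

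The first lemma reduces the target class.

**Lemma 1.** *The set $\{J^i\circ h:h\in\mathrm{Diff}_c^\infty,\ i\in\{0,1\}\}$ is sup-universal for $\mathcal T$.*

*Proof.* We first check that every $f:U\to U'$ in $\mathcal T$ is a locally uniform limit of elements of $\mathcal D^\infty$ defined on $U$. If $f\in\mathcal D^1$, apply Fact 2(1) both to $f$ and to a $C^1$-diffeomorphism $\mathbb R^d\to U$.

If $d\ne4$ and $f\in\mathcal C$, Fact 2(4) approximates $f$ by homeomorphisms $U\to U'$. By Fact 2(2), both sets are then diffeomorphic to $\mathbb R^d$. Fact 2(3) approximates these homeomorphisms by smooth diffeomorphisms.

Finally, for $f\in\mathcal D^\infty$, either $f$ or $J\circ f$ preserves orientation, and Fact 1 applies. ∎

The second lemma is the confinement estimate. It holds for every initial point, and its constant does not depend on the length of the time interval.

**Lemma 2 (Pinning).** *Let $m\in\mathbb N$, $0<\mu\le\Lambda$, and $P(\theta)=\sum_{i=1}^m\cos\theta_i$. There are $\eta,C_0>0$, depending only on $m,\mu,\Lambda$, with the following property. Suppose that a $C^1$ curve $\theta:[0,T]\to\mathbb R^m$ satisfies*
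$$\dot\theta=\lambda(t)\big(M(t)\nabla P(\theta)+r(t)\big),$$
*where $\lambda(t)\ge0$, $\|r(t)\|\le\eta$, and $M(t)$ is symmetric with $\mu I\le M(t)\le\Lambda I$. Then $\|\theta(t)-\theta(0)\|\le C_0$ for all $t\in[0,T]$.*

*Proof.* Let $Z=\pi\mathbb Z^m$. For all $\theta\in\mathbb R^m$ and $p\in Z$,
$$\|\nabla P(\theta)\|\ge\tfrac12\operatorname{dist}(\theta,Z),\qquad |P(\theta)-P(p)|\le\tfrac12\|\theta-p\|^2 .$$
Put $c=\mu/(8\Lambda)$. Choose $0<\kappa<1/2$ with $\kappa^2<c/4$, and put $\eta=\mu\kappa/4$. For $p\in Z$, let $B_p$ be the closed ball of radius $\kappa$ about $p$.

At any time when $\operatorname{dist}(\theta,Z)\ge\kappa$, we have $\|r\|\le\frac\mu2\|\nabla P\|$. It follows that
$$\frac{d}{dt}P(\theta)\ge\frac{\lambda\mu}{2}\|\nabla P\|^2,\qquad \|\dot\theta\|\le2\lambda\Lambda\|\nabla P\|,$$
and hence
$$\frac{d}{dt}P(\theta)\ge c\,\operatorname{dist}(\theta,Z)\,\|\dot\theta\| .\tag{1}$$
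Since $|P|\le m$, any arc of the curve lying in $\{\operatorname{dist}(\cdot,Z)\ge\kappa\}$ has length at most $\ell=2m/(c\kappa)$.

Suppose that such an arc starts on $B_p$ and ends on $B_{p'}$, with $p'\ne p$. It crosses the shell $\frac12\le\|\theta-p\|\le1$, on which $\operatorname{dist}(\theta,Z)\ge\frac12$. By (1), $P$ increases by at least $c/4$ along the arc. Therefore
$$P(p')-P(p)\ge c/4-\kappa^2>0 .$$

The curve has finite length and the balls are uniformly separated, so it passes from one ball to a different one only finitely often. Each passage strictly increases the value of $P$ at the center. As $P$ takes only $m+1$ values on $Z$, the curve meets at most $m+1$ of the balls.

Every point of the curve lies within $\ell+\kappa$ of $\theta(0)$ or of the center of one of these balls. A connected set covered by $m+2$ closed balls of radius $\ell+\kappa$ has diameter at most $C_0:=2(m+2)(\ell+\kappa)$. ∎

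The third lemma is the main construction.

**Lemma 3 (Realization by a perturbed linear potential).** *Let $h\in\mathrm{Diff}_c^\infty$, $a\in\mathbb R$ and $\varepsilon>0$, and let $K\subset\{x_1<a\}$ be compact. There are $T\in\mathbb N$ and $u\in C_c^\infty(\mathbb R^d)$, supported in $\{x_1>a\}$, such that $V=x_1+u$ has no critical points and*
$$\|\Phi^T_{\nabla V}-\tau_T\circ h\|_K<\varepsilon .$$

*Proof.* Write points as $z=(s,y)\in\mathbb R\times\mathbb R^{d-1}$. When $d=1$, all terms involving $y$ are absent, Steps 3 and 4 are omitted, and $E=E_0$.

**Step 1: coordinates.** Choose $T\in\mathbb N$ so large that
$$H=\tau_T\circ h\circ\tau_{-T}$$
is the identity outside a compact subset of $\{s>a+2\}$. Choose $b>a+T+1$ and $R>0$ so that $K\subset\{\|y\|<R\}$ and this compact subset lies in
$$\Omega=(a+2,b)\times\{\|y\|<R\}.$$
For $x\in K$ we have
$$H(x)=x,\qquad H(x+Te_1)=h(x)+Te_1 .\tag{2}$$
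Thus the flow $H\circ\tau_t\circ H^{-1}$ equals $\tau_T\circ h$ on $K$ at time $T$. We shall imitate it by a gradient flow.

Let $G=DH^\top DH$. Then $G=I$ outside $\Omega$, and $\mu I\le G^{-1}\le\Lambda I$ everywhere for some $0<\mu\le\Lambda$. In particular, $G_{11}\ge1/\Lambda$. For a smooth function $E$, put $V=E\circ H^{-1}$. The substitution $x=H(z)$ turns $\dot x=\nabla V(x)$ into
$$G(z)\dot z=\nabla E(z).\tag{3}$$

**Step 2: the slope in the direction $s$.** Define
$$c(s,y)=\int_{-\infty}^s\big(G_{11}(s',y)-1\big)\,ds' .$$
This function is smooth and bounded. It vanishes if $s\le a+2$ or $\|y\|\ge R$.

Choose $b'>b$ and a smooth $\beta:\mathbb R\to[0,1]$ with $\beta=1$ on $(-\infty,b]$, $\beta=0$ on $[b',\infty)$, and $\sup|\beta'|\cdot\sup|c|\le\frac12$. Put
$$E_0(s,y)=s+\beta(s)c(s,y).$$
Then
$$\partial_sE_0=G_{11}\quad\text{for } s\le b,\qquad \partial_sE_0=1+\beta'c\ge\tfrac12\quad\text{for } s\ge b.\tag{4}$$
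Outside $\Omega'=[a+2,b']\times\{\|y\|\le R\}$, we have $E_0=s$ and $G=I$. Hence the $y$-component $r_0$ of $G^{-1}\nabla E_0$ is bounded and vanishes outside $\Omega'$.

**Step 3: the corrugation.** Take $P,\eta,C_0$ from Lemma 2 with $m=d-1$, and fix $A>0$ with $\sup\|r_0\|\le A\eta$. Choose two cutoff functions with values in $[0,1]$:

- $\chi\in C_c^\infty((a,\infty))$, equal to $1$ on $[a+1,b'+1]$;
- $\rho\in C_c^\infty(\mathbb R^{d-1})$, equal to $1$ on $\{\|y\|\le R+2\}$.

For $0<\delta\le1$, put
$$E(s,y)=E_0(s,y)+A\delta\,\chi(s)\rho(y)P(y/\delta).$$

From now on, $C$ denotes constants independent of $\delta$ and of the initial point in $K$. We have
$$|\partial_sE-\partial_sE_0|\le C\delta,\qquad \|\nabla E\|\le C.\tag{5}$$

**Step 4: transverse motion.** Let $z(t)=(s(t),y(t))$ solve (3) with $z(0)=(s_0,y_0)\in K$. In the region $\|y\|\le R+1$,
$$\nabla E=\nabla E_0+A\delta\,\chi'(s)P(y/\delta)\,e_1+A\chi(s)\big(0,(\nabla P)(y/\delta)\big).$$
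Wherever $\chi'\ne0$ we have $G=I$, so the middle term contributes nothing to $\dot y$. Also $r_0=\chi r_0$, because $\chi=1$ on $\Omega'$.

Let $M$ be the lower right $(d-1)\times(d-1)$ block of $G^{-1}$, so that $\mu I\le M\le\Lambda I$. While $\|y\|\le R+1$, the curve $\theta=y/\delta$ satisfies
$$\dot\theta=\frac{A\chi(s)}{\delta}\Big(M(z)\nabla P(\theta)+\frac{r_0(z)}{A}\Big).$$
Lemma 2 gives
$$\|y(t)-y_0\|\le C_0\delta\tag{6}$$
up to the first time at which $\|y\|=R+1$. If $C_0\delta<1$, there is no such time, and (6) holds for all $t\ge0$.

**Step 5: timing.** Consider again a solution of (3) starting at $(s_0,y_0)\in K$. By (5), $\|\dot z\|\le C$. Put
$$q=(G_{12},\dots,G_{1d})/G_{11}.$$
This map is smooth, compactly supported and independent of $\delta$. While $s\le b$, the first row of (3), together with (4) and (5), gives
$$|\dot s+q(z)\cdot\dot y-1|\le C\delta .$$
Although $\dot y$ need not be small, its integrated contribution is small. Indeed,
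$$\int_0^t q(z)\cdot\dot y\,dt'=q(z(t))\cdot\big(y(t)-y_0\big)-\int_0^t\big(Dq(z)\dot z\big)\cdot(y-y_0)\,dt',$$
and by (6) the right side has absolute value at most $C\delta$ for $t\le T$. Hence
$$|s(t)-s_0-t|\le C\delta$$
for $t\le T$, up to the first time at which $s=b$. Since $s_0+T<b-1$, the level $b$ is not reached by time $T$ when $\delta$ is small. Therefore
$$\|z(T)-z(0)-Te_1\|\le C\delta.\tag{7}$$

**Step 6: conclusion.** Put $V=E\circ H^{-1}$. Both $E-s$ and $H^{-1}-\mathrm{Id}$ have compact support in $\{s>a\}$, so the same is true of $u=V-x_1$. By (4) and (5), $\partial_sE>0$ everywhere for small $\delta$. Thus $V$ has no critical points.

For $x\in K$, (2) gives $\Phi^T_{\nabla V}(x)=H(z(T))$, where $z(0)=x$. Since $H$ is Lipschitz, (2) and (7) yield
$$\|\Phi^T_{\nabla V}-\tau_T\circ h\|_K\le C\delta .$$
A sufficiently small $\delta$ proves the lemma. ∎

### A.2 Proofs of the theorems

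*Proof of Theorem 2.* The set $\mathrm{Diff}_c^\infty$ is separable for locally uniform convergence. Choose a sequence $(h_k)$ in which each member of a countable dense subset occurs infinitely often. Let $B_k$ be the closed ball of radius $k$ about the origin.

Start with $V_0=x_1$ and $b_0=0$. We construct functions $V_k=V_{k-1}+u_k$, integers $n_k\in\mathbb N$, and real numbers $a_k,b_k$ with $b_{k-1}+1<a_k<b_k$, such that:

1. $u_k\in C_c^\infty(\mathbb R^d)$ is supported in $\{a_k<x_1<b_k\}$, and $V_k$ has no critical points;
2. $\|\tau_{-n_k}\circ\Phi^{n_k}_{\nabla V_k}-h_k\|_{B_k}<1/k$;
3. $\Phi^t_{\nabla V_k}(B_k)\subset\{x_1<b_k\}$ for $0\le t\le n_k$.

Suppose that $V_{k-1}$ has been constructed. Its gradient never vanishes and equals $e_1$ off a compact set, so $\|\nabla V_{k-1}\|\ge\nu$ for some $\nu>0$. Along its gradient flow, $V_{k-1}$ increases at rate at least $\nu^2$. Since $V_{k-1}-x_1$ is bounded, there is $t_0\in\mathbb N$ such that $F=\Phi^{t_0}_{\nabla V_{k-1}}$ satisfies
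$$K:=F(B_k)\subset\{x_1>b_{k-1}\}.$$

Both $F$ and $h_k$ are orientation-preserving diffeomorphisms of $\mathbb R^d$. Fact 1 provides $h\in\mathrm{Diff}_c^\infty$ with
$$h=\tau_{t_0}\circ h_k\circ F^{-1}\quad\text{on }K .$$
Choose $a_k>b_{k-1}+1$ so that $\Phi^t_{\nabla V_{k-1}}(B_k)\subset\{x_1<a_k\}$ for $0\le t\le t_0$. Apply Lemma 3 to $h$, $a_k$, $1/k$ and $K$. Call the resulting time and function $T$ and $u_k$, and put $n_k=t_0+T$.

The function $V_k$ equals $V_{k-1}$ on $\{x_1<a_k\}$ and equals $x_1+u_k$ on $\{x_1>b_{k-1}\}$. It therefore has no critical points. Its trajectories from $B_k$ agree with those of $V_{k-1}$ up to time $t_0$. Afterwards they remain in $\{x_1>b_{k-1}\}$, since the field equals $e_1$ near the boundary of this half-space. Thus, on $B_k$,
$$\Phi^{n_k}_{\nabla V_k}=\Phi^T_{\nabla(x_1+u_k)}\circ F .$$
The right side is within $1/k$ of $\tau_T\circ h\circ F=\tau_{n_k}\circ h_k$, which gives property 2. A sufficiently large $b_k$ gives properties 1 and 3.

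Now put
$$V=x_1+\sum_{k\ge1}u_k .$$
We have $a_k\to\infty$ and $V=V_k$ on $\{x_1<a_{k+1}\}$. Hence $V$ is smooth and has no critical points.

The field $\nabla V$ is bounded on each half-space $\{x_1\le a_k\}$. A trajectory escaping to infinity in finite time would therefore cross infinitely many of the gaps $\{b_{k-1}\le x_1\le a_k\}$ in the direction of increasing $x_1$. The field is $e_1$ on these gaps. In forward time each crossing takes more than one unit of time, and in backward time such a crossing is impossible. So $\nabla V$ is complete.

By property 3, property 2 remains true with $V$ in place of $V_k$. By the choice of $(h_k)$, the maps $\tau_{-n}\circ\Phi^n_{\nabla V}$ approximate every element of $\mathrm{Diff}_c^\infty$. Lemma 1 finishes the proof. ∎

*Proof of Theorem 1.* Let $f\in\mathcal T$, let $K$ be a compact subset of its domain, and let $\varepsilon>0$. Theorem 2 gives $n\in\mathbb N$ and $W=J^i\circ\tau_{-n}$ with
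$$\|f-W\circ\Phi^n_{\nabla V}\|_K<\varepsilon/2 .$$
Choose $\zeta\in C_c^\infty(\mathbb R^d)$ equal to $1$ near the compact set $\bigcup_{0\le t\le n}\Phi^t_{\nabla V}(K)$. Then $w=\nabla(n\zeta V)$ belongs to $\mathcal G$, and $\Phi^1_w=\Phi^n_{\nabla V}$ on $K$.

By hypothesis, $w$ is a locally uniform limit of elements of $\mathcal H$. Fact 3 gives $v\in\mathcal H$ with $\|\Phi^1_v-\Phi^1_w\|_K<\varepsilon/2$. Since $W$ is an isometry, $\|f-W\circ\Phi^1_v\|_K<\varepsilon$. ∎

## B Proof of Theorem 3

### B.1 Limits of homeomorphisms

Parts (a) and (b) use the following elementary observation.

**Lemma 4.** *Let $g_j$ be homeomorphisms of $\mathbb R^d$ converging locally uniformly on an open set $U$ to a map $f$. Let $y\in f(U)$, and let $N\subset U$ be compact with $f^{-1}(y)\subset\operatorname{int}N$. There is a closed ball $B$ centered at $y$ such that, for all large $j$,*
$$f^{-1}(y)\subset g_j^{-1}(\operatorname{int}B),\qquad g_j^{-1}(B)\subset\operatorname{int}N .$$

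*Proof.* Put $3r=\operatorname{dist}(y,f(\partial N))>0$, and let $B$ have radius $2r$. Once $\|g_j-f\|_N<r$, the first inclusion holds and $B$ misses $g_j(\partial N)$. The connected set $g_j^{-1}(B)$ then meets $\operatorname{int}N$ and misses $\partial N$. This gives the second inclusion. ∎

Suppose in addition that $f$ is injective. A finite covering argument shows that, for compact sets $N\subset U$ and $C\subset f(\operatorname{int}N)$,
$$C\subset g_j(\operatorname{int}N)\quad\text{for all large }j.\tag{8}$$

We also note that, by mollification of the fields and Fact 3, every element of $\mathrm{INN}_{\mathrm{Lip}}$ is a locally uniform limit of smooth diffeomorphisms of $\mathbb R^d$. The same is then true, on its domain, of every map that $\mathrm{INN}_{\mathrm{Lip}}$ approximates.

### B.2 The hypothesis: part (a)

Theorem 1 gives $2\Rightarrow3$, and $3\Rightarrow4$ is immediate.

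**$1\Rightarrow2$.** Let $\overline{\mathcal H}$ be the closure of $\mathcal H$ among continuous fields for locally uniform convergence. It is a linear space with the same invariances as $\mathcal H$. By approximation with Riemann sums, it is stable under convolution with $C_c^\infty$ functions and under averaging over $\mathrm O(d)$.

If $w\in\overline{\mathcal H}$ is smooth, its homogeneous Taylor terms $w_k$ at the origin also belong to $\overline{\mathcal H}$. This follows by induction from the locally uniform limit
$$w_k(x)=\lim_{\lambda\downarrow0}\lambda^{-k}(w-w_0-\dots-w_{k-1})(\lambda x).$$

By condition 1, some mollification $w\in\overline{\mathcal H}$ has a bounded, nonconstant divergence $\varphi$. Fix an integer $m\ge0$. Then $\Delta^m\varphi\not\equiv0$. Otherwise the Fourier transform of $\varphi$ would be supported at the origin, so $\varphi$ would be a bounded polynomial and hence constant. After translating $w$, we may assume that $\Delta^m\varphi(0)\ne0$.

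Average $O^\top w_{2m+1}(Ox)$ over $O\in\mathrm O(d)$. The result is equivariant and homogeneous of degree $2m+1$. Its value at $x$ is fixed by the stabilizer of $x$, so it has the form $c\|x\|^{2m}x$. Averaging preserves the constant
$$\Delta^m\operatorname{div}w_{2m+1}=\Delta^m\varphi(0),$$
so $c\ne0$. Thus $\|x\|^{2m}x\in\overline{\mathcal H}$ for every $m\ge0$.

Summing a power series gives $\nabla e^{-\|x\|^2}\in\overline{\mathcal H}$. By dilation, $\nabla\gamma_t\in\overline{\mathcal H}$ for the Gaussian density $\gamma_t$ with covariance $tI$. For $u\in C_c^\infty(\mathbb R^d)$, the fields $u*\nabla\gamma_t$ belong to $\overline{\mathcal H}$ and converge uniformly to $\nabla u$ as $t\downarrow0$. Hence $\mathcal G\subset\overline{\mathcal H}$.

**$4\Rightarrow1$.** Suppose that every field in $\mathcal H$ has almost everywhere constant divergence. Mollification preserves this property. By Fact 3 and Liouville's formula, any $f\in\mathrm{Diff}_c^\infty$ approximated by $\mathrm{INN}_{\mathcal H}$ is then a locally uniform limit of smooth diffeomorphisms $g_j$, each with constant Jacobian determinant.

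For every closed ball $B$ we have $\operatorname{vol}g_j(B)\to\operatorname{vol}f(B)$. The upper bound follows from uniform convergence on $B$. The lower bound follows from (8) and $\operatorname{vol}f(\partial B)=0$. Consequently $\operatorname{vol}f(B)/\operatorname{vol}B$ is independent of $B$, so $f$ has constant Jacobian determinant. Some elements of $\mathrm{Diff}_c^\infty$ do not have this property, so condition 4 fails. ∎

### B.3 The targets: part (b)

Let $g_j\to f$ locally uniformly on $U$, where the $g_j$ are homeomorphisms of $\mathbb R^d$ and $f$ has compact fibers. Fix $y\in f(U)$. Let $N\subset U$ be any compact neighborhood of $f^{-1}(y)$, and take $B$ from Lemma 4. We obtain three conclusions.

- The topological balls $g_j^{-1}(B)$ show that $f^{-1}(y)$ is cellular.
- For $y'\in B$, a subsequence of $g_j^{-1}(y')$ converges in $N$ to a preimage of $y'$ under $f$. Hence $f(U)$ is open.
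- If $f(x)\in\operatorname{int}B$, then $g_j(x)\in B$ for large $j$, so $x\in N$. Covering a compact subset of $f(U)$ by finitely many such open balls shows that $f:U\to f(U)$ is proper.

Thus $f\in\mathcal C$.

Now let $d=4$. There is an open set $X\subset\mathbb R^4$ that is homeomorphic but not diffeomorphic to $\mathbb R^4$ [12]. Let $f:\mathbb R^4\to X$ be a homeomorphism, so that $f\in\mathcal D^0$. Suppose that $\mathrm{INN}_{\mathrm{Lip}}$ approximates $f$. Then $f$ is a locally uniform limit of smooth diffeomorphisms $g_j$ of $\mathbb R^4$.

Given a compact $C\subset X$, take a closed ball $N$ with $f^{-1}(C)\subset\operatorname{int}N$. For large $j$, uniform convergence gives $g_j(N)\subset X$, and (8) gives $C\subset g_j(\operatorname{int}N)$. Hence $X$ is a union of smoothly embedded closed balls $N_1,N_2,\dots$, each contained in the interior of the next.

By Fact 1, applied in $\operatorname{int}N_{k+1}$, a parametrization of $N_k$ by the Euclidean ball of radius $k$ extends to a parametrization of $N_{k+1}$ by the ball of radius $k+1$. The union of these parametrizations is a diffeomorphism $\mathbb R^4\to X$, a contradiction. ∎

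### B.4 The norm: part (c)

Let $\psi=\Phi^1_{\nabla V}$ and $g=W\circ\psi$. Write $j^kg(x)$ for the list of all partial derivatives of the components of $g$ at $x$, of orders $1$ to $k$. This list has
$$M_k=d\binom{k+d}{d}-d$$
entries. We show that, for large $k$, it satisfies a nontrivial polynomial equation independent of $V$, $W$ and $x$.

A flow preserves its generator, so $D\psi\,\nabla V=(\nabla V)\circ\psi$. Near a point $x$ with $\partial_iV(x)\ne0$, this reads
$$\partial_i\psi=\frac{1}{\partial_iV}\Big((\nabla V)\circ\psi-\sum_{l\ne i}\partial_lV\,\partial_l\psi\Big).$$
Differentiate this identity and argue by induction on the number of derivatives in direction $i$. Every entry of $j^kg(x)$ is then a fixed rational function, with denominator a power of $\partial_iV(x)$, of the following quantities:

- the derivatives of $V$ of order at most $k$ at the two points $x$ and $\psi(x)$;
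- the derivatives of $\psi$ at $x$ of order at most $k$ that do not involve direction $i$;
- the entries of the linear part of $W$.

The number of these quantities is at most
$$N_k=2\binom{k+d}{d}+d\binom{k+d-1}{d-1}+d^2 .$$
As $k\to\infty$, we have $N_k/M_k\to2/d<1$. Fix $k\ge2$ with $N_k<M_k$. Any $M_k$ rational functions of $N_k$ variables are algebraically dependent. Hence there is a nonzero real polynomial $\Pi_i$, independent of $V$, $W$ and $x$, such that $\Pi_i(j^kg(x))=0$ whenever $\partial_iV(x)\ne0$.

Let $\Pi_0$ be one of the coordinates of the list that corresponds to a second derivative, and put $\Pi=\Pi_0\Pi_1\cdots\Pi_d$. Then $\Pi(j^kg(x))=0$ wherever $\nabla V(x)\ne0$. The same holds in the interior of $\{\nabla V=0\}$, because $g=W$ there. These two sets have dense union, so by continuity $\Pi(j^kg(x))=0$ for all $x$.

Since $\Pi\ne0$, there is a polynomial map $p$ with $\det Dp(0)>0$ and $\Pi(j^kp(0))\ne0$. It embeds a small closed ball about the origin. By Fact 1, this embedding extends to some $f\in\mathrm{Diff}_c^\infty$. The point $j^kf(0)$ has positive distance from the closed set $\{\Pi=0\}$, which contains $j^kg(0)$ for every choice of $V$ and $W$. This proves (c). ∎
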